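# Beyond the Oracle Allocation: Optimal Error Exponents for Tied Best Subgroups in Gaussian CARA Experiments with Scarce Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Several subgroups in a randomized trial may share the largest treatment effect. Li, Wang and Wei (2024) evaluate a covariate-adjusted response-adaptive (CARA) design by the probability that the pooled estimate of these subgroups is at least as large as every other estimate. Their design targets the fixed "oracle" allocation with the best error exponent. We determine how much better any design with consistent estimators can do.

We consider $m$ equally sized subgroups, Gaussian outcomes with a common variance, and a budget for treating a fraction $c_1$ of participants. Exponents are normalized by the squared gap and taken in the worst case over instances with $k\le m/2$ best subgroups. When $m\to\infty$ and $c_1\sqrt m\to0$, we obtain two sharp results. (i) The optimal exponent is asymptotically $k(m-k)/(k^2+m-k)$ times the oracle's, a factor as large as $\sqrt m/2$. (ii) One explicit inequality describes which exponents are attainable simultaneously for different $k$. It shows that not knowing $k$ costs a factor $(\frac12+o(1))\log m$.

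For every $m$ and budget, a two-stage design tuned to $k$ is optimal within a factor of 8. Finally, with at least three tied subgroups and a sufficiently tight budget, convergence to the oracle allocation caps the exponent at the smallest permitted treatment probability. This can be arbitrarily far below the exponent of complete randomization.

## 1 Introduction

A trial with an expensive treatment must decide how to divide a limited number of doses among patient subgroups. Li, Wang and Wei [11] study this decision when the best subgroup need not be unique. They compute a large-deviation rate for each fixed allocation, call its maximizer the oracle, and present convergence to that maximizer as their design guarantee. This leaves open whether the oracle is the right target. An adaptive experiment can spend its doses differently on the rare sample paths that cause errors, and those paths determine the exponent.

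This paper finds the optimal exponent for the criterion of [11] in a Gaussian model with equally sized subgroups. There are two groups of results.

1. **Designs.** We give an elimination design, followed by a small audit of isolated estimates, that attains a prescribed exponent for each number $k\le m/2$ of tied subgroups (Theorem 2). When subgroups are numerous and treatment is scarce, it exceeds the oracle's exponent on equal-gap instances by a factor of up to $(\frac12+o(1))\sqrt m$. A simpler two-stage design already beats the oracle with ten subgroups (Theorem 3 and Section 6).

2. **Limits.** We bound from below the budget that any design with consistent estimators needs for a given list of exponents (Theorem 1). With many subgroups and scarce treatment, this matches Theorem 2, including the constant. It yields the optimal exponent for known $k$ and the price of not knowing $k$ (Corollaries 1 and 2). We also give a budget condition under which tracking the oracle is harmful whenever at least three best subgroups are tied (Theorem 4).

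Convergence of allocation proportions is a central subject in the theory of CARA designs [15]. The large-deviation oracle comes from Glynn and Juneja [5]. Wei, Ma and Wang [13] adapted it to a unique best subgroup, and [11] extended it to ties.

For a unique best arm, convergence to the oracle allocation is known not to guarantee the oracle exponent [6, 14]. Z. Li and Wan [12] bound the exponents of policies that target it, using nearly tied perturbations of the instance. Theorem 4 is a counterpart of these results for tied best subgroups. Carpentier and Locatelli [2], Degenne [4] and Goldberger [7] establish logarithmic losses from not knowing the gaps, and Komiyama, Tsuchiya and Honda [10] give a variational description of minimax exponents. Imbens, Qin and Wager [8] show that elimination can dominate complete randomization.

Bandits with several optimal arms have been studied with the goal of returning any one of them [3, 16]. In particular, Zhao et al. [16] obtain an exponent of order $k/m$ per sample, up to logarithmic factors. The criterion of [11] demands more, since every inferior estimate must stay below the pooled estimate. We show that its optimal order per treated participant is $1/(m/k+k)$ when treatment is scarce. Ties therefore help until $k\approx\sqrt m$ and hurt afterwards.

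We borrow three tools: the change-of-measure inequality of [9, 4], a geometrically spaced reference instance as in [7], and the Successive Rejects scheme of Audibert, Bubeck and Munos [1]. The budget formula, the elimination schedule and the audit are, to our knowledge, new.

## 2 Formulation of the experiment

There are $m\ge2$ subgroups and $n$ rounds. One participant from each subgroup arrives in each round, so $N=mn$. A participant in subgroup $j$ has potential outcomes $Y(0),Y(1)$ with means $\mu_{0j},\mu_{1j}$ and variance one. An *instance* is $\theta=(\mu_{dj})\in\mathbb R^{2m}$, and the subgroup effects are $\tau_j=\mu_{1j}-\mu_{0j}$.

For each $n$, a *design* assigns treatments using past data and independent randomization, and then reports estimates $\hat\tau_1,\dots,\hat\tau_m$. Outcomes are observed immediately, and the number of interim analyses is unrestricted. As in [11], there is a treatment budget $c_1\in(0,\frac12]$ and an allocation floor $c_2\in[0,c_1)$. We write

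$$v(e)=e(1-e),\qquad \bar v(e)=v(\min\{e,\tfrac12\}).$$

## 3 Design objective with tied best subgroups

Let $\mathcal T=\mathcal T(\theta)$ be the set of subgroups with the largest effect $\tau_{\mathcal T}$. For $1\le k<m$, let $\Theta_k$ be the set of instances with $|\mathcal T|=k$. The gap is $\Delta=\tau_{\mathcal T}-\max_{j\notin\mathcal T}\tau_j$. An instance has *equal gaps* if every inferior effect equals $\tau_{\mathcal T}-\Delta$.

The pooled estimate is $\hat\tau_{\mathcal T}=k^{-1}\sum_{j\in\mathcal T}\hat\tau_j$. The objective of [11, Section 3] is to minimize the probability of the error event

$$\mathcal E_{\mathcal T}=\Big\{\hat\tau_{\mathcal T}<\max_{j\notin\mathcal T}\hat\tau_j\Big\}.$$

We measure a design by

$$R(\theta)=\liminf_{n\to\infty}\frac{-2\log\mathbb P_\theta(\mathcal E_{\mathcal T})}{n\Delta^2},\qquad R_k=\inf_{\theta\in\Theta_k}R(\theta).$$

Limits in $m$ are always taken after this limit in $n$.

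In these units, the oracle of [11] solves

$$\max_e\ \min_{j\notin\mathcal T}\frac{(\tau_{\mathcal T}-\tau_j)^2/\Delta^2}{\dfrac1{k\,v(e_{\mathcal T})}+\dfrac1{v(e_j)}}\quad\text{s.t.}\quad ke_{\mathcal T}+\sum_{j\notin\mathcal T}e_j\le c_1m,\quad c_2\le e_{\mathcal T},e_j\le1-c_2.\tag{1}$$

Let $O_k$ be its value at equal-gap instances. This is also its smallest value on $\Theta_k$.

A *profile* is a list $\rho=(\rho_k)_{1\le k\le m/2}$ of nonnegative target exponents. For real $r>0$, with $\max\emptyset=0$, define

$$w(r)=\max_{r\le k\le m/2}\rho_k,\qquad f=\max\Big\{c_2,\ \max_{k\le m/2}\frac{\rho_k}k\Big\}.$$

The *cost* of the profile is

$$C(\rho)=\frac1m\sum_{r=1}^m\max\{f,w(r)\}.\tag{2}$$

The two terms correspond to two errors. All $k$ best subgroups may look inferior, which calls for an allocation of $\rho_k/k$ even to unpromising subgroups. Alternatively, one inferior subgroup may hide among the leaders, which calls for an allocation of $\rho_k$ to each of the top $k$.

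## 4 Proposed design: Elimination with an audit

### 4.1 A design for a prescribed profile

To *bring a subgroup to level $x$* means to increase its cumulative number of treated participants to $\lceil xn\rceil$. The first stage lasts $\lceil n/2\rceil$ rounds. Each later stage lasts twice as many rounds as the largest number of new treatments due in one subgroup, and may be empty.

Within a stage and subgroup, the treated participants are chosen uniformly at random. Everyone else, including those who arrive after the last stage, receives control. Every estimate is the difference in means of the data available at the time.

**Algorithm 1 (Elimination with an audit).** The inputs are a nonzero profile $\rho$ and a tolerance $\varepsilon$, where $1/\varepsilon\ge10$ is an integer and $m\ge\varepsilon^{-13}$.

1. **Initialization.** Put $K=\varepsilon^{-6}$ and raise $\rho_K$ to $Kf$, which leaves $f$ unchanged. With $w$ computed from this enlarged profile, set
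$$x(r)=\max\Big\{f,\ w\Big(\frac r{1+\varepsilon}\Big),\ \varepsilon^3w\Big(\frac{\varepsilon^2r}2\Big)\Big\}.$$

2. **Elimination.** Initially all subgroups are active. For $r=m,\dots,1$, bring the $r$ active subgroups to level $x(r)$ and remove one with the smallest estimate. If subgroup $j$ is removed, record its estimate $z_j$ and its level $x_j=x(r)$.

3. **Audit.** Let $q=\max\{z_j:x_j<3f\}$ and $z_{\max}=\max_jz_j$. Skip this step if $q$ is undefined or equals $z_{\max}$. Otherwise, partition $[q,z_{\max}]$ into $3/\varepsilon$ intervals of equal length. For each interval containing fewer than $\varepsilon^{-2}$ of the $z_j$, bring the corresponding subgroups to level $w(1)/\varepsilon^2$.

4. **Output.** Report the differences in means after round $n$.

The algorithm does not use the effects, the gap or the true $k$. The audit protects against a mixture of the two errors in Section 3, in which some best subgroups are missed and an inferior estimate lies just above the depressed pooled estimate.

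### 4.2 A two-stage design

**Algorithm 2.** The inputs are an integer $s\le m$ and levels $0<a_1\le a_2\le\frac12$, with $a_1<\frac12$.

1. In the first $\lfloor n/2\rfloor$ rounds, treat $\lfloor a_1n\rfloor$ randomly chosen participants per subgroup. Retain the $s$ subgroups with the largest differences in means.
2. In the remaining rounds, increase the treated count of each retained subgroup to $\lfloor a_2n\rfloor$.
3. Report the final differences in means for retained subgroups and the first-stage differences for the others.

## 5 Theoretical investigation

The following assumptions apply throughout. Proofs are in the appendix.

**Assumption 1 (Outcomes).** Participants are independent, and $Y(d)\sim\mathcal N(\mu_{dj},1)$ in subgroup $j$.

**Assumption 2 (Designs).** For all large $n$, the design treats at most $c_1N$ participants in total and at least $\lfloor c_2n\rfloor$ in each subgroup. At every instance, $\hat\tau_j\to\tau_j$ in probability for all $j$.

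Consistency makes the reported numbers estimates of the effects. Without it, a design could report 1 for one subgroup and 0 for the rest, and the objective would reduce to naming any best subgroup.

**Theorem 1 (Lower bound on the budget).** Every design satisfies the following.

(a) $C(R_1,\dots,R_{\lfloor m/2\rfloor})\le c_1$.

(b) $R_k\le\bar v(c_1m/k)$ for $1\le k<m$.

(c) For each $1\le k<m$ and $\Delta>0$, some equal-gap instance $\theta\in\Theta_k$ with gap $\Delta$ has
$$R(\theta)\le c_1m\min\Big\{\frac k{m-1},\frac1k\Big\}.$$

These bounds hold for every $m$, every number of stages and every consistent estimator. The next result shows that (a) is asymptotically exact.

**Theorem 2 (Attainability).** Let $1/\varepsilon\ge10$ be an integer and $m\ge\varepsilon^{-13}$. Suppose a nonzero profile satisfies
$$\max\{c_2,\max_k\rho_k\}\le\varepsilon^{10},\qquad(1+8\varepsilon)C(\rho)\le c_1.$$
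Then Algorithm 1 satisfies Assumption 2, and $R_k\ge(1-6\varepsilon)\rho_k$ for all $k\le m/2$.

Thus, for large $m$ and small targets, $C(\rho)$ is the least budget that buys the profile $\rho$, up to a factor tending to one. The two-stage design gives a weaker guarantee without these size restrictions.

**Theorem 3 (Two-stage guarantee).** Suppose $a_1\ge c_2$ and $(m-s)a_1+sa_2\le c_1m$. Put $g=a_1(1-2a_1)$. Then Algorithm 2 satisfies Assumption 2, and for $k\le\min\{s,m-1\}$,
$$R_k\ge\left(\frac1{kg}+\frac1{\min\{v(a_2),(s-k+1)g\}}\right)^{-1}.$$

Let $R_k^*$ be the supremum of $R_k$ over all designs, and put
$$u_k=\frac{c_1mk}{k^2+m-k}.$$

**Corollary 1 (Optimal gain over the oracle).** Let $c_2=0$.

(a) For all $m$, $c_1$ and $k\le m/2$,
$$\tfrac18\min\{u_k,\tfrac14\}\le R_k^*\le\min\{u_k,\tfrac14\}.$$
Algorithm 2 achieves the left-hand bound.

(b) If $m\to\infty$ and $c_1\sqrt m\to0$, then uniformly in $k\le m/2$,
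$$R_k^*=(1+o(1))u_k,\qquad\frac{R_k^*}{O_k}=(1+o(1))\frac{k(m-k)}{k^2+m-k}.$$
The largest of these ratios is $(\frac12+o(1))\sqrt m$, attained for $k\sim\sqrt m$.

(c) If $c_1$ is fixed, $k\to\infty$ and $k/m\to\alpha\in[0,1)$, then
$$R_k^*\to\bar v(c_1/\alpha),\qquad O_k\to\bar v\big(c_1/(1-\alpha)\big),$$
where $\bar v(\infty)=\frac14$.

Part (c) shows how the two strategies differ. The oracle divides its budget among the inferior subgroups, whereas an optimal design divides it among those that appear best. Theorem 1(c) shows that the upper bound does not depend on unusual instances. On equal-gap instances with a known gap, the worst-case exponent is still at most $2u_k$.

**Corollary 2 (Unknown number of ties).** Let $c_2=0$, $m\to\infty$ and $c_1\sqrt m\to0$. Then
$$\sup_{\text{designs}}\ \min_{k\le m/2}\frac{R_k}{R_k^*}=\frac{2+o(1)}{\log m}.$$
Moreover, a single design has $R_k\ge(\frac12-o(1))kO_k$ simultaneously for all $k\le\sqrt m$.

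The largest gain over the oracle is therefore available without knowing $k$ exactly.

Finally, say that a design *tracks the oracle* if, at every instance with a unique best subgroup, the distance from its treated proportions to the set of maximizers of (1) tends to zero in probability. Theorem 2 of [11] asserts convergence of this kind for the design proposed there.

**Theorem 4 (Cost of tracking the oracle).** Suppose $c_2>0$, $3\le k<m$ and
$$(c_1-c_2)m\le(k-1)(\tfrac12-c_2).\tag{3}$$
Every design that tracks the oracle has $R(\theta)\le c_2$ at every $\theta\in\Theta_k$.

For comparison, randomizing a fraction $c_1$ of each subgroup to treatment gives $R(\theta)=v(c_1)k/(k+1)$, by the Gaussian tail formula. Under (3), tracking is worse by a factor that is unbounded as $c_2/c_1\to0$.

## 6 Numerical illustration

The table evaluates the proved bounds with $c_2=0$, $s=2k-1$ and $a_2=ka_1$. It involves no simulation. The last three columns come from inequality (7) in Appendix E, Theorem 3 and Corollary 1(a).

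| $m$ | $k$ | $c_1$ | $a_1$ | Oracle: $O_k\le$ | Algorithm 2: $R_k\ge$ | Any design: $R_k\le$ |
|---|---|---|---|---|---|---|
| 10 | 2 | 0.026 | 0.02 | 0.0178 | 0.0192 | 0.0434 |
| 100 | 7 | 0.0178 | 0.01 | 0.0158 | 0.0334 | 0.0878 |
| 1000 | 22 | 0.003806 | 0.002 | 0.0037 | 0.0214 | 0.0573 |

For Theorem 4, take $m=10$, $k=3$, $c_1=0.1$ and $c_2=0.01$. Every design that tracks the oracle has exponent at most $0.01$. Complete randomization with the same budget has exponent $0.0675$.

## 7 Discussion

With tied best subgroups, the best fixed allocation can fall short of the best adaptive design by an unbounded factor. Three limitations of this conclusion should be noted.

First, the results concern exponents in a Gaussian model with equal subgroup sizes and variances. They do not contradict the finite-sample simulations in [11], and the powers of $\varepsilon$ in Theorem 2 are too large to guide practice.

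Second, outside the regimes of Corollary 1(b) and (c), we claim the optimal exponent only within a factor of 8.

Third, the criterion compares estimates with the pooled estimate of the true tie set. Exact recovery of that set is a different objective, which we have not studied.

# Technical Appendix

## A Lemmas

The first lemma is the standard change-of-measure bound [9, 4], applied to our error event.

**Lemma 1.** Fix a design and an instance $\theta'$. Let $N_{dj}$ count the participants of subgroup $j$ in arm $d$. Let $e$ be a subsequential limit of $(\mathbb E_{\theta'}N_{1j}/n)_j$, so that $c_2\le e_j\le1$ and $\sum_je_j\le c_1m$. If $\theta\in\Theta_k$ has tie set $\mathcal T$ and gap $\Delta$, and
$$\frac1k\sum_{j\in\mathcal T}\tau'_j<\max_{j\notin\mathcal T}\tau'_j,$$
then
$$R(\theta)\Delta^2\le\sum_j\big\{e_j(\mu_{1j}-\mu'_{1j})^2+(1-e_j)(\mu_{0j}-\mu'_{0j})^2\big\}.$$

*Proof.* Consistency gives $\mathbb P_{\theta'}(\mathcal E_{\mathcal T})\to1$. The chain rule and the data-processing inequality give
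$$\frac12\sum_{d,j}\mathbb E_{\theta'}[N_{dj}](\mu_{dj}-\mu'_{dj})^2=\mathrm{KL}(\mathbb P_{\theta'},\mathbb P_\theta)\ge\mathbb P_{\theta'}(\mathcal E_{\mathcal T})\log\frac1{\mathbb P_\theta(\mathcal E_{\mathcal T})}-\log2.$$
Divide by $n/2$ and pass to the limit along the subsequence. ∎

Only limits of expected counts enter this proof. Theorems 1 and 4 therefore also hold for independent uniform subgroup labels, with the budget and floor imposed on those limits.

For the next lemma, generate the experiment from independent sequences of outcomes, one for each arm and subgroup. Let $\bar Y_{dj}(t)$ be the mean of the first $t$ terms of sequence $(d,j)$, and define
$$Q_j=\max_{1\le t_0,t_1\le n}\frac{\big(\bar Y_{1j}(t_1)-\bar Y_{0j}(t_0)-\tau_j\big)^2}{n\Delta^2(1/t_0+1/t_1)}.$$

**Lemma 2.** For $\Lambda>0$, we have $\mathbb P_\theta(\sum_jQ_j\ge\Lambda)\le\exp\{-n\Delta^2\Lambda/2+o(n)\}$.

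*Proof.* For each fixed choice of the $2m$ counts, the corresponding sum is distributed as $\chi_m^2/(n\Delta^2)$. Take a union bound over the $n^{2m}$ choices. ∎

## B Proof of Theorem 1

For $M>m$, let $\theta'$ have zero control means and effects $\tau'_j=-M^j$. Take $e$ as in Lemma 1.

**Step 1: an inferior subgroup among the leaders.** Fix $r\le k<m$. Put $\mathcal T=\{1,\dots,k+1\}\setminus\{r\}$, $\Delta=M^{k+2}$ and $\delta=\Delta-M^r$. Form $\theta$ from $\theta'$ by making three changes:

- Set the treated means on $\mathcal T$ to zero.
- Lower the treated mean of subgroup $r$ by $(1-e_r)\delta$.
- Raise the control mean of subgroup $r$ by $e_r\delta$.

Then $\theta$ has tie set $\mathcal T$ and gap $\Delta$. The average of $\tau'$ on $\mathcal T$ is at most $-M^{k+1}/k<-M^k\le\tau'_r$. Since $e_r(1-e_r)^2+(1-e_r)e_r^2=v(e_r)$, Lemma 1 gives
$$R_k\le v(e_r)+m/M^2.$$

**Step 2: all best subgroups are missed.** Let $\mathcal T$ be any set of size $k$ with $1\notin\mathcal T$. Form $\theta$ from $\theta'$ by setting the treated means on $\mathcal T$ to $\Delta-M$. Its tie set is $\mathcal T$ and its gap is $\Delta$. Lemma 1 applies because subgroup 1 is uniquely best under $\theta'$. Letting $\Delta\to\infty$ gives $R_k\le\sum_{j\in\mathcal T}e_j$.

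**Step 3: adding the requirements.** Let $M\to\infty$ and replace $e$ by a limit point. Then, for all $k<m$,
$$e_r\ge v(e_r)\ge R_k\quad(r\le k),\qquad\sum_{j\in A}e_j\ge R_k\quad(|A|=k).\tag{4}$$
For sets $A$ containing 1, the second inequality follows from the first. Some $r\le k$ has $e_r\le c_1m/k$, which proves (b).

Now compute $w$ and $f$ from the profile $(R_k)_{k\le m/2}$, and let $U=\{r\in\{1,\dots,m\}:w(r)<f\}$. By (4), $e_r\ge w(r)$ for every $r$. To prove (a), it therefore suffices to show $\sum_{r\in U}e_r\ge|U|f$.

This is immediate if $f=c_2$. Otherwise, $f=R_k/k>0$ for some $k\le m/2$. In that case $U$ contains every index above $m/2$, so $|U|\ge k$. Averaging the second inequality in (4) over the $k$-subsets of $U$ gives the claim.

**Step 4: equal gaps.** Consider the finitely many instances with zero control means, effect $0$ on a $k$-set $\mathcal T$, and effect $-\Delta$ elsewhere. We use two further reference instances, each with zero control means and its own limit vector $e$. Let $0<\eta<\Delta$.

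First take $\tau'_1=-\Delta+\eta$ and $\tau'_j=-\Delta$ for $j>1$. Let $\mathcal T$ consist of the $k$ indices in $\{2,\dots,m\}$ with the smallest $e_j$. Lemma 1 gives $R(\theta)\le c_1mk/(m-1)+\eta^2/\Delta^2$.

Next take $\tau'_j=0$ for $j\le k$, $\tau'_{k+1}=-\eta$, and $\tau'_j=-\Delta$ otherwise. Choose $r\le k$ with $e_r\le c_1m/k$, and let $\mathcal T=\{1,\dots,k+1\}\setminus\{r\}$. Lemma 1 gives $R(\theta)\le c_1m/k+\eta^2/\Delta^2$.

Letting $\eta\to0$ proves (c). ∎

## C Proof of Theorem 2

Write $C$ for the cost of the original profile and $C'$ for that of the enlarged profile. Then
$$C'\le C+K^2f/m\le(1+\varepsilon)C.$$
From now on we use the enlarged profile. Its entries are at most $\varepsilon^4$, so every level is at most $\varepsilon^2$. Also $w(1)=w(K)$, since $\rho_k\le kf\le\rho_K$ for $k\le K$.

**Step 1: feasibility.** The function $w$ is nonincreasing and is constant on $(r-1,r]$ for each integer $r\ge1$. Hence, for $\lambda>0$ and $a\ge0$,
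$$\sum_{r\ge1}(w(r/\lambda)-a)_+\le\int_0^\infty(w(t/\lambda)-a)_+\,dt=\lambda\sum_{r\ge1}(w(r)-a)_+.$$
With $W=\sum_rw(r)\le mC'$, this gives
$$\sum_{r=1}^mx(r)\le mf+(1+\varepsilon)\sum_r(w(r)-f)_++2\varepsilon W\le(1+3\varepsilon)mC'.$$

At most $3\varepsilon^{-3}$ subgroups are audited. Their levels sum to at most $3\varepsilon^{-5}w(1)=3\varepsilon Kw(K)\le3\varepsilon W$. The sum of all final levels is therefore at most
$$(1+6\varepsilon)(1+\varepsilon)mC<(1+8\varepsilon)mC\le c_1m.$$
The strict inequality absorbs rounding for large $n$.

The stages after the first need at most $4\varepsilon^2n+O(1)$ rounds, so they fit within the horizon. At every analysis, each subgroup has at least $fn$ treated participants and at least $n/4$ controls. The floor holds because $f\ge c_2$. Consistency follows from the strong law of large numbers for the outcome sequences.

**Step 2: a good event.** Fix $\theta\in\Theta_k$ with $k\le m/2$ and $\rho_k>0$. Consider the event on which
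$$\sum_jQ_j<(1-6\varepsilon)\rho_k,\qquad\max_j\max_{n/4\le t\le n}|\bar Y_{0j}(t)-\mu_{0j}|\le\varepsilon\Delta/4.$$
The second condition fails with probability at most $2mn\exp(-n\Delta^2\varepsilon^2/128)$, and $\varepsilon^2/64\ge\varepsilon^4\ge\rho_k$. By Lemma 2, it suffices to show that no error occurs on this event.

Measure all effects and estimates from $\tau_{\mathcal T}$, in units of $\Delta$. Best subgroups then have effect $0$, and inferior subgroups have effect at most $-1$. At level $x$, the counts satisfy $n(1/t_0+1/t_1)\le4+1/x\le(1+\varepsilon)/x$. Consequently, for any choice of one analysis time per subgroup,
$$\sum_j(\text{level of }j)\,(\text{estimate of }j-\tau_j)^2<(1-5\varepsilon)\rho_k.\tag{5}$$

Put $\ell=\max\{k,K\}$ and $\omega=w(\ell)$. If $k\ge K$, then $\omega\ge\rho_k$. If $k<K$, then $\omega\ge Kf$. In both cases,
$$kf\ge\rho_k,\qquad\omega\ge\rho_k,\qquad k\omega\ge K\rho_k.$$

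**Step 3: if $z_j>-1+\varepsilon$, then $x_j\ge\omega$.** Suppose $j$ is removed when $r$ subgroups are active. If $r\le(1+\varepsilon)\ell$, the definition of $x(r)$ gives the claim.

Suppose instead that $r>(1+\varepsilon)\ell$. All active estimates are at least $z_j$, so at least $r-k$ inferior subgroups have error greater than $\varepsilon$. They contribute at least $(r-k)x(r)\varepsilon^2$ to (5). There are two cases.

- If $r\le2\ell/\varepsilon^2$, then $x(r)\ge\varepsilon^3\rho_k$ and $r-k\ge\varepsilon K$. The contribution is at least $\varepsilon^6K\rho_k=\rho_k$.
- If $r>2\ell/\varepsilon^2$, then $r-k\ge k/\varepsilon^2$. The contribution is at least $kf\ge\rho_k$.

Both cases contradict (5).

**Step 4: the pooled estimate.** Let $y_j$ be the estimate immediately after the audit if $j$ is audited, and let $y_j=z_j$ otherwise. Only controls are added to subgroup $j$ afterwards, so $|\hat\tau_j-y_j|\le\varepsilon/2$.

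Let $H$ be the set of best subgroups that are not audited and have $z_j\le-1+\varepsilon$. Define
$$h=\frac1k\sum_{j\in H}|z_j|,\qquad S=\sum_{j\in H}x_jz_j^2.$$
We have $S\ge(1-\varepsilon)fkh\ge(1-\varepsilon)\rho_kh$. Thus (5) implies $h<1-4\varepsilon$.

For $j\in\mathcal T\setminus H$, the estimate $y_j$ has level at least $\omega$, by Step 3 or by the audit. Cauchy–Schwarz and (5) give
$$\frac1k\sum_{j\in\mathcal T\setminus H}|y_j|\le\sqrt{\frac{\rho_k}{k\omega}}\le K^{-1/2}\le\varepsilon.$$
Hence the average of $y_j$ over $\mathcal T$ is at least $-h-\varepsilon$.

**Step 5: consequences of an error.** Suppose $\mathcal E_{\mathcal T}$ occurs. By Step 4, some inferior subgroup $i$ has
$$y_i>-h-2\varepsilon>-1+2\varepsilon.$$
By (5), an audited subgroup has $|y_j-\tau_j|<\varepsilon$. Thus $i$ is not audited, and $y_i=z_i$. Step 3 gives $x_i\ge\rho_k$, so
$$S+\rho_k(1+z_i)^2<(1-5\varepsilon)\rho_k.\tag{6}$$

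Since $(1-2\varepsilon)^2\ge1-4\varepsilon$, inequality (6) forces $z_i<-2\varepsilon$. Since $1+z_i>1-h-2\varepsilon>0$ and
$$2h+(1-h-2\varepsilon)^2\ge1-4\varepsilon,$$
it also forces $S<2\rho_kh$. Therefore some $j\in H$ satisfies
$$x_j|z_j|<2\rho_k/k\le2f.$$

**Step 6: the audit would have selected $i$.** This subgroup $j$ has $x_j\ge f$ and $|z_j|\ge1-\varepsilon$. It follows that
$$x_j<3f,\qquad z_j>-2,\qquad\omega\ge K\rho_k/k>Kf(1-\varepsilon)/2\ge3f.$$
The first two inequalities show that $q$ is defined and $q>-2$. The third, together with Step 3, gives $q\le-1+\varepsilon<z_i\le z_{\max}$.

By Step 3, a subgroup attaining $z_{\max}$ has level at least $\rho_k$, so (5) gives $z_{\max}<1$. The audit therefore takes place, with intervals of length less than $\varepsilon$.

Because $-1+2\varepsilon<z_i<-2\varepsilon$, the interval containing $z_i$ lies inside $(-1+\varepsilon,-\varepsilon)$. Every recorded estimate in that range has level at least $\rho_k$ and error greater than $\varepsilon$. By (5), there are fewer than $\varepsilon^{-2}$ of them. Thus $i$ is audited, contradicting Step 5. ∎

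## D Proof of Theorem 3

The budget and floor hold by construction, and consistency follows from the law of large numbers.

Use the units of Appendix C. The weight $\{n(1/t_0+1/t_1)\}^{-1}$ tends to $g$ for a first-stage estimate and to $v(a_2)\ge g$ for the final estimate of a retained subgroup. The bounds below hold up to deterministic factors $1+o(1)$ from rounding.

Suppose an error occurs, and write $\hat\tau_{\mathcal T}=-d$. By Jensen's inequality, $\sum_{j\in\mathcal T}Q_j\ge kgd^2$. Some inferior subgroup $i$ has $\hat\tau_i>-d$.

If $i$ was retained, then $Q_i\ge v(a_2)(1-d)_+^2$. Otherwise, $i$ and at least $s-k$ retained inferior subgroups had first-stage estimates above $-d$. Together they contribute at least $(s-k+1)g(1-d)_+^2$.

With $B=\min\{v(a_2),(s-k+1)g\}$, an error thus implies
$$\sum_jQ_j\ge(1-o(1))\min_d\{kgd^2+B(1-d)_+^2\}=(1-o(1))\Big(\frac1{kg}+\frac1B\Big)^{-1}.$$
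Lemma 2 completes the proof. ∎

## E Proofs of Corollaries 1 and 2

**The oracle value.** For $c_2=0$ and $k\le m/2$,
$$(1-c_1\sqrt{2m})\frac{c_1m}{(1+\sqrt{m-k})^2}\le O_k\le\frac{c_1m}{(1+\sqrt{m-k})^2}.\tag{7}$$
For the upper bound, put $a=ke_{\mathcal T}$ and $b=\min_{j\notin\mathcal T}e_j$. The objective in (1) is at most $(1/a+1/b)^{-1}$, and $a+(m-k)b\le c_1m$. Cauchy–Schwarz gives the bound.

For the lower bound, which is trivial unless $c_1\sqrt{2m}<1$, take $a=c_1m/(1+\sqrt{m-k})$ and $e_j=a/\sqrt{m-k}$. Every allocation is then at most $c_1\sqrt{2m}$, so $v(e)\ge(1-c_1\sqrt{2m})e$.

**Corollary 1(a).** A profile whose only nonzero entry is $\rho_k$ has cost $c_1\rho_k/u_k$. Since $C$ is monotone, Theorem 1(a) gives $R_k^*\le u_k$. Theorem 1(b) gives $R_k^*\le\frac14$.

For the lower bound, apply Theorem 3 with $s=2k-1$, $a_2=ka_1$ and
$$a_1=\min\Big\{\frac1{4k},\ \frac{c_1m}{m+(2k-1)(k-1)}\Big\}.$$
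Both $kg$ and $v(a_2)$ are at least $a_2/2$, so $R_k\ge a_2/4$. Finally, $a_2\ge\frac12\min\{u_k,\frac14\}$.

**Corollary 1(b).** We have $u_k\le c_1\sqrt{m/2}\to0$. Apply Theorem 2 to the profile with the single entry $\rho_k=u_k/(1+8\varepsilon)$, and then let $\varepsilon\to0$. This gives $R_k^*\sim u_k$ uniformly in $k$, and (7) gives the ratio. Moreover,
$$\frac{k(m-k)}{k^2+m-k}\le\frac{\sqrt{m-k}}2,$$
and the left side is asymptotic to $\sqrt m/2$ when $k\sim\sqrt m$.

**Corollary 1(c).** Theorem 1(b) bounds $R_k^*$ from above. For small fixed $\varepsilon>0$, apply Theorem 3 with
$$a_1=\varepsilon c_1,\qquad s=\lceil(1+\varepsilon)k\rceil,\qquad a_2=\min\{\tfrac12,(1-\varepsilon)c_1m/s\}.$$
Both $kg$ and $(s-k+1)g$ diverge, so $R_k^*\ge v(a_2)-o(1)$. Let $\varepsilon\to0$.

For the oracle, some inferior subgroup has allocation at most $c_1m/(m-k)$, which gives the upper limit. To attain it, take $e_{\mathcal T}=k^{-1/2}$ and divide the remaining budget equally among inferior subgroups, capping each allocation at $\frac12$. ∎

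**Corollary 2.** For the profile $u=(u_k)_{k\le m/2}$, we have $f=c_1$ and $u_k=c_1m\phi(k)$, where $\phi(t)=(t-1+m/t)^{-1}$. The function $\phi$ has maximum $1/(2\sqrt m-1)$ at $t=\sqrt m$ and decreases thereafter. For $\sqrt m\le r\le m/2$, it satisfies $|\phi(r)-1/r|\le m/r^3$.

In (2), the floor $f$ and the indices $r<\sqrt m$ each contribute $O(c_1)$. Hence
$$C(u)=c_1\Big(\sum_{\sqrt m\le r\le m/2}\frac1r+O(1)\Big)=c_1\big(\tfrac12\log m+O(1)\big).$$

When $c_2=0$, the cost is homogeneous. If $R_k\ge\lambda u_k$ for all $k\le m/2$, Theorem 1(a) therefore gives $\lambda\le c_1/C(u)$. Theorem 2 attains this value up to a factor $1-o(1)$. Corollary 1(b) now proves the first claim.

For the second claim, take $\rho_k=c_1k/2$ for $k\le\sqrt m$ and $\rho_k=0$ otherwise. This profile has cost at most $c_1/2+c_1/2=c_1$. Apply Theorem 2 to $\rho/(1+8\varepsilon)$ and let $\varepsilon\to0$. By (7), $O_k\sim c_1$ uniformly for $k\le\sqrt m$. ∎

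## F Proof of Theorem 4

Label the best subgroups $1,\dots,k$, and measure effects from their common value. Choose an inferior subgroup $i$ with $\tau_i=-\Delta$. For small $\eta>0$, form $\theta'$ by changing only treated means, so that
$$\tau'_1=\eta^2,\qquad\tau'_2=\dots=\tau'_{k-1}=0,\qquad\tau'_k=-2k\eta,\qquad\tau'_i=-\eta.$$
All other effects are unchanged. Subgroup 1 is uniquely best under $\theta'$.

Consider (1) at $\theta'$, omitting the common normalization by the squared gap. The terms with $2\le j<k$ are at most $\eta^4/8$, and all other terms are at least $\eta^2v(c_2)/2$. For small $\eta$, the oracle therefore minimizes
$$\frac1{v(e_1)}+\max_{2\le j<k}\frac1{v(e_j)}.\tag{8}$$

We claim that every minimizer has $e_i=c_2$. If $e_i>c_2$, then (3) gives
$$\sum_{j<k}e_j<c_1m-(m-k+1)c_2\le\frac{k-1}2.$$
Thus $e_1,\dots,e_{k-1}$ are not all equal to $\frac12$. Replace each by $(1-t)e_j+t/2$, and pay for the increase by reducing $e_i$. For small $t>0$, this change is feasible and strictly decreases (8), which proves the claim.

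A design that tracks the oracle consequently has $\mathbb E_{\theta'}N_{1i}/n\to c_2$. The average of $\tau'_1,\dots,\tau'_k$ is $\eta^2/k-2\eta<\tau'_i$, so Lemma 1 gives
$$R(\theta)\Delta^2\le c_2(\Delta-\eta)^2+\eta^4+4k^2\eta^2.$$
Letting $\eta\to0$ yields $R(\theta)\le c_2$. ∎
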